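# Assortment Optimization Under the Ising Model Without the Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ising model describes customers who buy baskets of any size, but even the profit of a fixed assortment is hard to approximate under it. We show that optimization can bypass this difficulty. Suppose that no product is bought with probability above one half, whatever else is in the basket. Then every feasible solution of an explicit $n$-variable program can be rounded in polynomial time to an assortment that earns at least its objective value. The constant one half is sharp. If each pairwise effect is at most $\eta$ and total complementarity per product is bounded, the program captures a $1-O(\eta^{1/3})$ fraction of the optimal profit, on every network and for any total amount of substitution. The rounding also yields a polynomial-time approximation scheme for dense networks. Without the one-half condition, we determine the exact approximation threshold. At interaction strength $\alpha$ it equals $((1-\mu)/(1+\mu))^2$, where $\mu$ is the largest solution of $\mu=\tanh(\alpha\mu)$. This is the limit of polynomial time on dense networks and of polynomial-size integer programming on general networks, unless the polynomial hierarchy collapses.

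*Keywords:* assortment optimization; Ising model; multi-purchase choice; approximation schemes

## 1 Introduction

A retailer that delists a product changes the demand for everything that shares a basket with it. The Ising model, known in marketing as the multivariate logit (MVL) model, describes these effects with one parameter per pair of products. Vasilyev et al. (2025) studied assortment optimization under this model with no limit on basket size. They showed that the problem is NP-hard and proposed simulated annealing, with each candidate evaluated by Gibbs sampling. Neither step has a guarantee. When interactions are strong, the model can have several competing patterns of demand, and finding the one that prevails is itself intractable. One would therefore expect that choosing a good assortment is at least as hard as predicting demand.

In this paper, we show that the prediction step can be avoided if no conditional purchase probability exceeds one half. We replace the model by a deterministic program whose variables are the expected sales. Any feasible solution can be turned into an assortment with no loss of profit. Conversely, the program is nearly exact whenever each individual pairwise effect is small and complementarity is bounded. The error does not depend on the number of products, the network, the margins, or the total substitution that a product faces. The result thus covers instances whose partition function is NP-hard to approximate.

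Building on this, we obtain a polynomial-time approximation scheme (PTAS) for dense networks. To our knowledge, it is the first for the Ising model with product-specific interactions and unrestricted baskets. We then show that the one-half condition cannot be dropped from either result, and we compute exactly what can be guaranteed without it.

Section 2 reviews related work, and Section 3 introduces the model and the program. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Literature Review

The MVL model received its utility foundation from Russell and Petersen (2000). Most optimization results restrict its baskets or its interactions. Tulabandhula et al. (2023) proved NP-completeness for baskets of at most two products. Chen et al. (2022) gave a $0.74$-approximation for one purchase from each of two categories. Jasin et al. (2024) gave approximation schemes for restricted interactions that depend only on categories. More recently, He et al. (2026) proved $n^{1-\varepsilon}$-inapproximability for general logit basket models. They also developed exact integer programs with one variable per admissible basket, which have exponential size when all baskets are admissible.

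Sales-based programs are known for single-purchase models (Gallego et al., 2015; Feldman and Topaloglu, 2017), and our rounding uses linear programming duality in a similar spirit. For the Ising model, the mean-field approximation has error bounds for the logarithm of the partition function (Basak and Mukherjee, 2017; Jain et al., 2018). These bounds do not control purchase probabilities when demand patterns compete. Lynn and Lee (2016) optimized a mean-field surrogate for influence maximization.

Beyond the tree uniqueness threshold, it is hard to approximate partition functions (Sly, 2010; Sly and Sun, 2014), averages (Galanis et al., 2022) and single correlations (Hayakawa, 2026). Chen and Mossel (2024) found a transition at this threshold for influence maximization with a constant budget. Their hardness result concerns inverse-polynomial accuracy, whereas ours identifies the optimal constant ratio.

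We use several existing tools. Random thinning of a configuration comes from work on mixing times (Chen et al., 2021; Chen and Eldan, 2022). Exhaustive sampling is due to Arora et al. (1999), the variance estimate in Lemma 2 follows Chatterjee (2007), and the recursion in Appendix G is that of Weitz (2006). Our reductions use complete-graph gadgets, as in Galanis et al. (2024), and Sly's gadgets in the form given by Cai et al. (2016). The added difficulty is that the retailer may delete any part of a gadget.

## 3 Model Formulation

### 3.1 Choice Model and Optimization Problem

Let $\mathcal N=\{1,\dots,n\}$ be the products, $r_i\ge0$ their margins, and $\theta$ the symmetric parameter matrix of Vasilyev et al. (2025). Put $h_i=\theta_{ii}$, and let $A$ have entries $a_{ij}=2\theta_{ij}$ for $i\ne j$ and $a_{ii}=0$. Given an assortment $S$, the basket $X\in\{0,1\}^n$ is supported on $S$ and has probability proportional to
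$$w(x)=\exp\Big(\sum_i h_ix_i+\sum_{i<j}a_{ij}x_ix_j\Big).$$
The expected profit is $R(S)=\mathbb E[r\cdot X]$, and $\mathrm{OPT}=\max_S R(S)$.

Let $\sigma(x)=1/(1+e^{-x})$. The conditional purchase probability $q_i=\mathbb P(X_i=1\mid X_{-i})$ is zero for $i\notin S$, and
$$q_i=\sigma\big(h_i+(AX)_i\big)\qquad\text{for } i\in S.\tag{1}$$
We will use the elementary bounds
$$\sigma'\le\sigma,\qquad \sigma(x+y)\le e^{|y|}\sigma(x),\qquad|\sigma(x)-\sigma(y)|\le\tanh(|x-y|/4).\tag{2}$$

Write $A=A^+-A^-$ for the split into positive and negative parts, that is, into complements and substitutes. The largest pairwise effect, the total complementarity and the *strength* are, respectively,
$$\eta=\max_{i,j}|a_{ij}|,\qquad c=\max_i\sum_j a^+_{ij},\qquad \alpha=\tfrac14\max_i\sum_j|a_{ij}|.$$

The input size includes $\sum_{i,j}|\theta_{ij}|$, so that the weights can be written down. We ignore numerical errors in algorithms, since they can be made exponentially small. In reductions, irrational constants are rounded finely enough to change every weight and margin by a factor $1+o(1)$.

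### 3.2 A Sales-Based Program

The largest value that $q_i$ can take is $u_i=\sigma(h_i+\sum_ja^+_{ij})$.

**Assumption 1.** $u_i\le 1/2$ for every product $i$.

If all products are substitutes, this says that a product offered alone is bought by at most half of the customers. It permits expected basket sizes up to $n/2$.

Replacing the basket in (1) by a vector $m$ of expected sales, and allowing the retailer to withhold sales, gives the *sales-based program*
$$\mathrm{SB}=\max\big\{r\cdot m:\ 0\le m_i\le\sigma\big(h_i+(Am)_i\big)\ \text{ for all } i\big\}.\tag{3}$$

## 4 Assortment Optimization

### 4.1 Accuracy of the Sales-Based Program

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) Given any feasible solution $m$ of (3), one can find in polynomial time an assortment $S$ with $R(S)\ge r\cdot m$.*

*(b) There is a constant $K_c$, depending only on $c$, such that*
$$(1-K_c\,\eta^{1/3})\,\mathrm{OPT}\le\mathrm{SB}\le\mathrm{OPT}.$$

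The proofs are in Appendices A and B. The hypotheses allow $h=0$ and $a_{ij}=-\eta$ on the edges of a regular graph of large degree, where approximating the partition function is NP-hard (Sly and Sun, 2014).

Part (a) rests on the convexity of $\sigma$ on $(-\infty,0]$. For a vector $b$, define the tangents
$$T_i(m)=\sigma(h_i+b_i)+\sigma'(h_i+b_i)\big((Am)_i-b_i\big).$$
True sales lie above these tangents, whichever demand pattern prevails. To price violations of the tangent constraints, let
$$v_i=\sigma\big(h_i+(A^+u)_i\big),\qquad V=\operatorname{diag}(v),\qquad \kappa=\sum_{t\ge0}(A^+V)^tr.$$
The vector $\kappa$ is a margin-weighted Katz centrality on the network of complements. Vasilyev et al. (2025) used a related centrality as a heuristic.

**Algorithm 1** (input: a vector $b\le A^+u$).

1. Set $S=\mathcal N$.
2. Maximize $\sum_{i\in S}(r_im_i-\kappa_ie_i)$ subject to $m_i\le T_i(m)+e_i$ and $m_i,e_i\ge0$ for $i\in S$, with $m_j=0$ for $j\notin S$.
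3. If $m_i=0$ for some $i\in S$, delete $i$ from $S$ and return to Step 2. Otherwise, output $S$ and the optimal value $L$.

The value $L$ is a certified lower bound on $R(S)$, obtained without sampling. The next example shows that part (a) fails if one half is replaced by any larger constant.

**Example 1.** For $t>0$, let $h=(t,0)$, $a_{12}=-t$ and $r=(1,\sigma(t)-\frac12)$. By (1), $R(\{1,2\})=R(\{1\})=\sigma(t)>R(\{2\})$. The point $m_2=\sigma(-t)$, $m_1=\sigma(t-tm_2)$ is feasible. Strict concavity of $\sigma$ on $[0,t]$ gives $r\cdot m>\sigma(t)=\mathrm{OPT}$. Yet $\max_iu_i\to1/2$ as $t\to0$.

### 4.2 Approximation Algorithms

Program (3) is not convex, but its constraints are easy to check. This has two consequences, proved in Appendix C.

**Corollary 1.** *Under Assumption 1, for fixed $c$ and $\varepsilon>0$, an assortment with profit at least $(1-\varepsilon-O(\eta^{1/3}))\mathrm{OPT}$ can be found:*

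*(a) on any network, by solving one polynomial-size 0–1 linear program and running Algorithm 1;*

*(b) in polynomial time, if $A$ is the off-diagonal part of a given matrix of fixed rank with entries in $[-\eta,\eta]$.*

Part (b) covers interactions determined by a fixed number of categories or latent attributes. For dense networks, the error term disappears and no rank condition is needed.

**Theorem 2.** *Fix $C>0$, and let $k=\sum_iu_i$. The assortment problem has a deterministic PTAS on instances that satisfy Assumption 1 and $|a_{ij}|\le C/(1+k)$ for all $i,j$.*

The proof is in Appendix D. The number $k$ bounds the expected basket size. At one extreme, the theorem covers many rarely purchased products with pairwise effects of order one. At the other, it covers baskets of linear size with effects of order $1/n$, at any fixed strength. Margins are arbitrary, and both signs of interaction are allowed.

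Some restriction on the network is necessary (see Appendix E).

**Proposition 1.** *For every fixed $\eta\in(0,1]$, unless $\mathrm P=\mathrm{NP}$, there is no PTAS on instances that satisfy Assumption 1, have maximum degree four, and have $|a_{ij}|\le\eta$.*

### 4.3 Approximation Thresholds Without Assumption 1

Let $\mu(\alpha)$ be the largest solution of $\mu=\tanh(\alpha\mu)$, and define
$$\rho(\alpha)=e^{-4\alpha\mu(\alpha)}=\Big(\frac{1-\mu(\alpha)}{1+\mu(\alpha)}\Big)^2.$$
This function equals one for $\alpha\le1$ and then falls steeply: $\rho(1.01)\approx0.50$ and $\rho(1.1)\approx0.11$.

**Theorem 3.** *Fix $\alpha,\varepsilon>0$, and consider instances of strength at most $\alpha$, without Assumption 1.*

*(a) If $|a_{ij}|\le C/n$ for a fixed $C$, the ratio $\rho(\alpha)-\varepsilon$ is attainable in polynomial time. For $\alpha>1$ and $C\ge8\alpha$, attaining $\rho(\alpha)+\varepsilon$ is NP-hard.*

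*(b) On any network, the ratio $\rho(\alpha)-\varepsilon$ is attainable by solving one polynomial-size 0–1 linear program. For $\alpha>1$, no polynomial-time algorithm with an NP oracle attains $\rho(\alpha)+\varepsilon$ unless the polynomial hierarchy collapses. This holds even if all $|a_{ij}|$ are below an arbitrarily small constant.*

The proofs are in Appendices F and G. Part (a) shows that Theorem 2 fails without Assumption 1. Part (b) shows the same for Corollary 1(a), whatever efficiently constructible integer program is used.

## 5 Conclusions and Future Work

When conditional purchase probabilities are at most one half, a deterministic program yields assortments with certified profit. It is nearly exact when individual effects are small and complementarity is bounded, and it leads to a PTAS on dense networks. Without the one-half condition, the best guarantee is $\rho(\alpha)$.

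Our constants and running times are theoretical, and we have not tested Algorithm 1 on sales data. Three questions remain open: the best exponent in Theorem 1(b), the treatment of capacity constraints, and the extension to small groups of strong complements that violate Assumption 1.

## Appendix A Proof of Theorem 1(a)

Let $s_i=\sum_ja_{ij}^+$. Assumption 1 gives $h_i\le-s_i$ and $(A^+u)_i\le s_i/2$. Hence $v_is_i\le s_ie^{-s_i/2}\le2/e$, so
$$\text{every row sum of }VA^+\text{ is at most }2/e<1.\tag{4}$$
Thus the series defining $\kappa$ converges, and $\kappa=r+A^+V\kappa$. Define
$$F_b(m)=r\cdot m-\sum_i\kappa_i\big(m_i-T_i(m)\big)^+.$$

**Lemma 1.** *If $b\le A^+u$, the output of Algorithm 1 satisfies $R(S)\ge L\ge\max_{m\ge0}F_b(m)$.*

*Proof.* Write $T_i(m)=t_i+d_i(Am)_i$, where $0\le d_i\le v_i$ by (2). The program in Step 2 is feasible. Its dual minimizes $\sum_{i\in S}t_iy_i$ subject to
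$$y_j-\sum_{i\in S}a_{ij}d_iy_i\ge r_j,\qquad0\le y_j\le\kappa_j\qquad(j\in S).\tag{5}$$
The restriction of $\kappa$ to $S$ is dual feasible, so both programs have optimal solutions.

The first value computed is $\max_{m\ge0}F_b(m)$. Deleting a product with $m_i=0$ leaves the rest of the solution feasible, so the value never decreases. If the final $S$ is empty, then $L=0=R(S)$.

Otherwise, all $m_j$ with $j\in S$ are positive. By complementary slackness, the first constraints in (5) are tight at an optimal $y$. Let $p=\mathbb E X$ under $S$. Both $h_i+b_i$ and $h_i+(AX)_i$ are nonpositive, so convexity and (1) give $p_i\ge T_i(p)$ for $i\in S$. Therefore
$$R(S)=\sum_{j\in S}p_j\Big(y_j-\sum_{i\in S}a_{ij}d_iy_i\Big)=\sum_{i\in S}y_i\big(p_i-d_i(Ap)_i\big)\ge\sum_{i\in S}y_it_i=L.\qquad\square$$

If $m$ is feasible for (3), then $m\in[0,1]^n$ and hence $m\le u$. So $b=Am$ is an admissible input, and $F_b(m)=r\cdot m$. $\square$

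## Appendix B Proof of Theorem 1(b)

The upper bound follows from part (a). For the lower bound, discard the products outside an optimal assortment. They can later be assigned zero sales. Put $\delta=(5\eta)^{1/3}$. We may assume $0<\delta\le1/4$. Constants in $O(\cdot)$ depend only on $c$. We construct a random feasible point $m^*$ with $\mathbb Em_i^*\ge(1-O(\delta))\mathbb EX_i$ for all $i$.

*Step 1: hiding part of the basket.* Hide each purchased product independently with probability $\delta$. Write $X=X'+Y$, where $Y$ is the hidden part. Define
$$m=(1-4\delta)\,\mathbb E[q\mid X'],\qquad G_j=q_jX'_j+\big(1-(1-\delta)q_j\big)Y_j/\delta.$$
We claim that $\mathbb E[G\mid X']=\mathbb E[q\mid X']$. Condition on $X'$ and $Y_{-j}$, which determine $q_j$. If $X'_j=1$, then $G_j=q_j$. If $X_j'=0$, then $Y_j=1$ with probability $\delta q_j/(1-(1-\delta)q_j)$, so $G_j$ again has mean $q_j$. This proves the claim.

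On the other hand, the triples $(X_j',Y_j,G_j)$ are independent given $X$. They vanish if $X_j=0$ and have mean $(1-\delta,\delta,1)$ if $X_j=1$.

*Step 2: concentration given $X$.* Put $z=A^-X$, $z'=A^-X'$ and
$$\zeta=A^-\big((1-4\delta)G-(1-2\delta)X'\big),$$
$$\psi_i=\zeta_i^++(A^+Y)_i+\big|\big(A^+((1-4\delta)G-X')\big)_i\big|.$$
We claim that
$$\mathbb E\big[e^{z_i-z_i'+\zeta_i/\delta}\mid X\big]\le1,\qquad \mathbb E\big[e^{2(z_i-z_i')-4\delta z_i'}\mid X\big]\le1,\qquad\mathbb E[\psi_i^2\mid X]=O(\delta^2).\tag{6}$$

The first exponent is $\sum_ja^-_{ij}W_j$, where $W_j=Y_j+((1-4\delta)G_j-(1-2\delta)X_j')/\delta$. Suppose that $X_j=1$. Then $W_j$ has mean $-1-\delta$. Its absolute value is at most $2/\delta^2$ if $j$ is hidden and at most $1/\delta$ otherwise. Its second moment is therefore at most $5/\delta^3=1/\eta$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb E[e^{aW_j}\mid X]\le1-a+a^2/\eta\le1$ for $0\le a\le\eta$. Independence gives the first bound.

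The second bound follows in the same way. The variable $2Y_j-4\delta X_j'$ has mean at most $-\delta$ and second moment at most $8\delta$.

For the third, use $(\zeta_i^+)^2\le2\delta^2e^{\zeta_i/\delta}$, the first bound, and $z_i\ge z_i'$. The other two sums in $\psi_i$ have conditional means $O(\delta)$ and variances $O(\eta/\delta)=O(\delta^2)$.

*Step 3: restoring feasibility.* Starting from $m^{(0)}=m$, iterate
$$m_i^{(t+1)}=\min\big\{m_i,\ \sigma\big(h_i+(A^+m^{(t)})_i-(A^-m)_i\big)\big\}.$$
The sequence decreases to a limit $m^*$, which is a function of $X'$. It is feasible for (3) because $A^-m^*\le A^-m$. Let
$$d=m-m^*,\qquad Z_i=\mathbb E[\zeta_i^+\mid X'],\qquad\Psi_i=\mathbb E[\psi_i\mid X'].$$
By (1) and Step 1,
$$\begin{gathered}m_i\le\mathbb E\big[\sigma(h_i+(A^+X)_i-z_i')\mid X'\big],\qquad (A^-m)_i\le(1-2\delta)z_i'+Z_i,\\ \mathbb E\big[|(A^+X)_i-(A^+m)_i|\mid X'\big]\le\Psi_i-Z_i.\end{gathered}\tag{7}$$
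Since $\sigma$ is 1-Lipschitz, (7) gives $m_i-\sigma(h_i+(Am)_i)\le\Psi_i$. Since $m\le u$, replacing $A^+m$ by $A^+m^*$ lowers this value of $\sigma$ by at most $v_i(A^+d)_i$. Thus $d\le\Psi+VA^+d$. By (4), there are deterministic $\omega_{ij}\ge0$ with $\sum_j\omega_{ij}\le1+4c$ such that
$$\Psi_i+(A^+d)_i\le\sum_j\omega_{ij}\Psi_j.\tag{8}$$

*Step 4: the relative loss.* From (7) and $\sigma(x)-\sigma(y)\le e^x(x-y)^+$,
$$d_i\le e^{h_i+c-z_i'}\Big(Z_i+\mathbb E\big[\big((A^+X)_i-(A^+m^*)_i-2\delta z_i'\big)^+\mid X'\big]\Big).$$
The positive part vanishes unless $2\delta z_i'\le c$. It is therefore at most $e^{c-2\delta z_i'}|(A^+X)_i-(A^+m^*)_i|$. Using (7) and (8),
$$d_i\le e^{h_i+2c}\Big(e^{-z_i'}Z_i+e^{-(1+2\delta)z_i'}\sum_j\omega_{ij}\Psi_j\Big).$$
Take expectations. As $z_i'$ is a function of $X'$, we may replace $Z_i$ and $\Psi_j$ by $\zeta_i^+$ and $\psi_j$, and then condition on $X$. By (6) and the Cauchy–Schwarz inequality,
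$$\mathbb E[e^{-z_i'}\zeta_i^+\mid X]\le\delta e^{-z_i},\qquad\mathbb E[e^{-(1+2\delta)z_i'}\psi_j\mid X]=O(\delta)\,e^{-z_i}.$$
Finally, $e^{h_i-z_i}\le2\sigma(h_i-z_i)\le2q_i$ because $h_i\le0$. Hence $\mathbb Ed_i=O(\delta)\mathbb EX_i$, while $\mathbb Em_i=(1-4\delta)\mathbb EX_i$. It follows that $\mathrm{SB}\ge\mathbb E[r\cdot m^*]\ge(1-O(\delta))\mathrm{OPT}$. $\square$

## Appendix C Proof of Corollary 1

We first create slack in the constraints. Let $m$ be optimal for (3), and let $\gamma\in(0,1)$. Monotone iteration from $m$ yields a solution of
$$m'_i=(1-\gamma)m_i\exp\big(-(A^+(m-m'))_i\big).$$
By (2), $m_i'\le(1-\gamma)\sigma(h_i+(Am')_i)$. The difference $d=m-m'$ satisfies $d_i\le m_i(\gamma+(A^+d)_i)$. Since $m\le v$, (4) gives $\|d\|_\infty\le4\gamma$, and then $d_i\le(1+4c)\gamma m_i$.

(a) Thanks to the slack, $m'$ can be rounded to polynomially many bits and its feasibility verified by a polynomial-size circuit. Encode this circuit by 0–1 linear constraints, maximize the objective of (3), and apply Theorem 1.

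(b) Let $\bar A$ be the given matrix. Choose a basis of its rows with maximum volume, so that every row is a combination of them with coefficients in $[-1,1]$. Enumerating the corresponding coordinates of $\bar Am'$ on a grid gives polynomially many vectors $b$. One of them satisfies $\|b-Am'\|_\infty\le\varepsilon+\eta$, also after truncation at $A^+u$. For $\gamma=2(\varepsilon+\eta)$, (2) gives $T_i(m')\ge m_i'$, so $F_b(m')=r\cdot m'$. Run Algorithm 1 on every $b$, keep the output with the largest $L$, and rescale $\varepsilon$. $\square$

## Appendix D Proof of Theorem 2

The following lemma does not use Assumption 1. Its constants depend only on $C$.

**Lemma 2.** *Let $u\le\bar u\le1$, $k=\sum_j\bar u_j$, $|a_{ij}|\le C/k$ and $1\le s\le k$. For $I\subseteq\mathcal N$, let $b_i(I)$ be $\frac ks\sum_{j\in I}a_{ij}$, truncated to $[-C,(A^+\bar u)_i]$. For every assortment, there is a random set $I$ with $|I|\le s^2$, coupled with $X$, such that for all $i$,*
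$$\mathbb E\big((AX)_i-(Aq)_i\big)^2=O(1/k),\qquad\mathbb E\big(b_i(I)-(Aq)_i\big)^2=O(1/s).$$

*Proof.* Let $\xi_j=X_j-q_j$. Then $\mathbb E[\xi_j\mid X_{-j}]=0$ and $\mathbb E\xi_j^2\le\bar u_j$. For $l\ne j$, setting $X_j$ to zero turns $\xi_l$ into a function of $X_{-j}$ and changes it by at most $X_j\bar u_l|a_{jl}|$. Hence $|\mathbb E\xi_j\xi_l|\le\bar u_j\bar u_lC/k$, and $\mathbb E(A\xi)_i^2\le(C/k)^2(k+Ck)$.

Include each purchased product in $I$ independently with probability $s/k$. Given $X$, the untruncated $b_i(I)$ has mean $(AX)_i$, and its expected conditional variance is at most $C^2/s$. Truncation does not increase the distance to $(Aq)_i$, which lies in the truncation interval. Replace $I$ by the empty set if $|I|>s^2$. This has probability at most $1/s$ and adds at most $4C^2/s$ to the mean squared error. $\square$

Let $W=\sum_ir_i\sigma(h_i)$, which we may assume positive. We have $|(AX)_i|\le C|X|/k$ and $\mathbb E|X|\le k$. By (2) and Jensen's inequality, $\mathrm{OPT}\ge R(\mathcal N)\ge e^{-C}W$. An additive error of $\varepsilon W$ therefore suffices. Fix a large constant $s$.

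*Case 1: $k\ge s$.* Take $\bar u=u$. Run Algorithm 1 on $b(I)$ for all $|I|\le s^2$, and keep the output with the largest $L$.

We first show that $v\cdot\kappa=O(W)$. We have $v\cdot r\le e^CW$, and every entry of $A^+Vr$ is at most $(C/k)\,v\cdot r$. By (4), the symmetric matrix $V^{1/2}A^+V^{1/2}$ has norm at most $2/e$. Thus
$$v^\top(A^+V)^t\mathbf 1\le(2/e)^t\sum_iv_i\le(2/e)^tk.$$
Summing the series for $\kappa$ proves the claim.

Now apply Lemma 2 to an optimal assortment, and put $z=AX$ and $b=b(I)$. By (2),
$$\big(q_i-T_i(q)\big)^+\le v_ie^{|z_i|}|z_i-b_i|+v_i|(Aq)_i-b_i|.$$
The basket is stochastically dominated by independent Bernoulli variables with means $u_j$. Hence $\mathbb Ee^{2|z_i|}\le\exp(k(e^{2C/k}-1))=O(1)$, and the right-hand side has expectation $O(v_i/\sqrt s)$. So $\mathbb EF_b(q)\ge\mathrm{OPT}-O(W/\sqrt s)$, and Lemma 1 completes this case.

*Case 2: $k<s$.* Identify baskets with sets $B$, and write $r(B)=\sum_{i\in B}r_i$. Adding product $j$ multiplies a basket's weight by at most $u_j/(1-u_j)\le2u_j$. Adding $i$ last to form $B$ multiplies it by at most $2\sigma(h_i)e^{C(|B|-1)}$. Put $\omega_j=u_j+r_j\sigma(h_j)/W$, so that $\sum_j\omega_j\le s+1$. Then
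$$w(B)\le\prod_{j\in B}2e^C\omega_j,\qquad w(B)\,r(B)\le W|B|\prod_{j\in B}2e^C\omega_j.$$
Consequently $\mathrm{OPT}=O(W)$. Moreover, for any $\gamma>0$ there is a constant $D$ such that dropping baskets with $|B|>D$ changes the numerator of any $R(S)$ by at most $\gamma W$ and its denominator by at most $\gamma$. The denominator is at least one.

For each $\tau$ in a grid of spacing $\gamma W$ on $[0,O(W)]$, consider
$$f_\tau(y)=\sum_{|B|\le D}w(B)\big(r(B)-\tau\big)\prod_{j\in B}y_j.$$
Replace $y_j$ by the average of $\lceil n\omega_j\rceil$ binary variables. There are then $n'=\Theta(n)$ variables, and monomials of degree $l$ have coefficients $O(Wn^{-l})$.

Arora et al. (1999) showed that a polynomial of fixed degree $D$ in $n'$ binary variables, with degree-$l$ coefficients $O(n'^{D-l})$, can be maximized within $\gamma n'^D$ in deterministic polynomial time. After scaling, we can thus maximize $f_\tau$ within $\gamma W$. Multilinearity lets us round $y$ to an assortment without loss. If $\tau\le\mathrm{OPT}$, this assortment has profit at least $\tau-O(\gamma W)$. Evaluate all candidates by the truncated sums and return the best. $\square$

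## Appendix E Proof of Proposition 1

Take a cubic graph on $\nu$ vertices, and create the following products:

- for each vertex, a product with margin zero and $h=-4$;
- for each edge, a rare product with margin one, $h=-\nu$, and couplings $\eta$ and $-\eta$ to its two endpoints;
- for each vertex, a rare product with $h=-\nu$, coupled only to that vertex, with coupling $\pm\eta$.

Assumption 1 holds. Let $s_i\in\{0,1\}$ indicate whether vertex $i$ is offered. Up to a factor $1+o(1)$, an offered rare product $l$ sells with probability $e^{-\nu}\prod_i(1+(e^{a_{li}}-1)\sigma(-4)s_i)$. We may therefore offer all rare products.

Each edge contributes $(1+\gamma_1s_i)(1-\gamma_2s_j)$ to $e^\nu R(S)$, for constants $\gamma_1,\gamma_2>0$. Choose the signs and bounded margins of the third type of product so that every $s_i$ has linear coefficient $\gamma_1\gamma_2$. Up to $o(\nu)$, the quantity $e^\nu R(S)$ is then a fixed $O(\nu)$ term plus
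$$\gamma_1\gamma_2\Big(\sum_is_i-\sum_{ij\in E}s_is_j\Big).$$
The maximum of the bracket is the independence number, which is at least $\nu/4$. Any $s$ yields an independent set at least as large as the bracket. Maximum independent set in cubic graphs is APX-hard (Alimonti and Kann, 2000). $\square$

## Appendix F Proof of Theorem 3(a)

Let $x_1=\alpha$ and $x_{t+1}=\alpha\tanh x_t$. This sequence decreases to $\alpha\mu(\alpha)$. Fix $D$ with $e^{-4x_D}\ge\rho(\alpha)-\varepsilon/2$.

**The algorithm.** Define $W$ as in Appendix D, so that again $\mathrm{OPT}\ge e^{-C}W$. Let $J=(|a_{ij}|/4)$, $g_i=r_i\sigma(h_i)$ and $\pi=e^C\sum_{t<D}J^tg$. Then $\sum_i\pi_i=O(W)$. Use Lemma 2 with $\bar u=1$ and a large constant $s$. For every $b=b(I)$ with $|I|\le s^2$, maximize
$$G_b(m)=r\cdot m-\sum_i\pi_i|(Am)_i-b_i|\qquad\text{over }0\le m_i\le\sigma(h_i+b_i).$$
This is a linear program. Round each $m_i$ independently to an endpoint of its range, preserving its mean. Each $(Am)_i$ changes with variance at most $C^2/n$, so the expected loss is $O(W/\sqrt n)$. The bound $|y|\le\sqrt n\,y^2+1/\sqrt n$ makes the loss quadratic, and the method of conditional expectations then derandomizes this step. Return the support $S$ of the best rounded $m$.

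To bound the best value, apply Lemma 2 to an optimal assortment. Set $m_i=\sigma(h_i+b_i)$ on that assortment and $m_i=0$ elsewhere. Then $|m_i-q_i|\le e^C\sigma(h_i)|b_i-(AX)_i|$ and $Am-b=A(m-q)+(Aq-b)$. Hence $\mathbb EG_b(m)\ge\mathrm{OPT}-O(W/\sqrt s)$.

Now consider the returned $S$, $m$ and $b$, and let $X$ be drawn under $S$. Put $d=|AX-b|$ and $f=|AX-Aq|+|Am-b|$, coordinatewise. By (2),
$$d_i\le f_i+\sum_j|a_{ij}|\tanh(d_j/4).$$
Since $\tanh$ is 1-Lipschitz, induction on $D$ gives $d\le4x_D\mathbf 1+\sum_{t<D}J^tf$. Also $q_i\ge m_ie^{-d_i}$ and $r_im_i\le e^Cg_i$. Using $e^{-y}\ge1-y$, the symmetry of $J$, and Lemma 2,
$$R(S)\ge e^{-4x_D}\big(r\cdot m-\mathbb E[\pi\cdot f]\big)\ge e^{-4x_D}\big(G_b(m)-O(W/\sqrt n)\big).$$
This proves the guarantee for $n\ge s$. Smaller instances are solved by enumeration.

**Hardness.** Fix $\beta\in(1,\alpha)$ and write $\mu=\mu(\beta)$. We reduce from deciding whether a graph with $\nu$ vertices and edge set $E$ has a cut of size $k\le|E|$. Put $M=(\nu+|E|)^2$ and $N=M^{20}$. The logarithm of the basket weight has four parts.

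1. A block of $N$ products contributes $\beta(2K-N)^2/(2N)-\tau Y$. Here $K$ is the number of them purchased, $Y=(K/N-(1-\mu)/2)/\mu$, and
$$\tau=2|E|\sigma(-2)M^3+\sigma''(-2)M\big(k-\tfrac12\big).$$
2. Each vertex $i$ has $M^{19}$ products with $h=N$. Let $n_i$ be the number of them purchased.
3. Each of the two orientations $(i,j)$ of each edge has $M^{19}$ products. Each contributes $-2+M^{-16}Y+(n_i-n_j)/N$ when purchased.
4. One product has $h=-N$ and coupling $4\alpha/N$ to every block product. Its margin is one, and all other margins are zero.

For large $M$, we have $n\le2N$ and $|a_{ij}|\le8\alpha/n$, and the strength is at most $\alpha$.

Fix an assortment containing the profitable product. Its profit is $(1+o(1))e^{-N}\mathbb E[e^{4\alpha K/N}]$, with the expectation taken without that product. All offered vertex products are purchased with probability $1-o(1)$. Condition on this event, and let $s_i=n_i/M^{19}$. If $l$ block products are removed, summing out the edge products shows that $K$ has weight $B_l(K)e^{\Psi(Y)}$, where
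$$B_l(K)=\binom{N-l}{K}e^{\beta(2K-N)^2/(2N)},$$
$$\Psi(Y)=\sum\log\big(1+e^{-2+M^{-16}Y+(s_i-s_j)/M}\big)-\tau Y.$$
The sum runs over the offered edge products. The function $\Psi$ is $O(|E|M^3)$-Lipschitz. Put $Q(s)=\sum_{ij\in E}(s_i-s_j)^2$. Taylor expansion gives
$$\Psi(1)-\Psi(0)\le\sigma''(-2)M\big(Q(s)-k+\tfrac12\big)+o(1),\tag{9}$$
with equality up to $o(1)$ if all edge products are offered. Note that $\sigma''(-2)>0$.

Let $K_0$ be an integer nearest to $N(1-\mu)/2$. By Stirling's formula, the exponential rate of $B_0$ has exactly two maxima, both nondegenerate, at $Y=0$ and $Y=1$. Hence
$$B_0(K)\le N^{O(1)}e^{-\Omega(N)\operatorname{dist}(Y,\{0,1\})^2}B_0(K_0).\tag{10}$$
The ratio $B_l/B_0$ is nonincreasing in $K$, so (10) also holds for $B_l$ when $K\ge K_0$.

Suppose that $Q(s)\le k-1$. If $B_l(K_0)=0$, then $K<K_0$ surely. Otherwise, compare with the single term $K_0$. The values with $|Y-1|\le M^{-4}$ have relative weight $e^{-\Omega(M)}$ by (9). The other values with $Y>M^{-4}$ have relative weight $e^{-\Omega(M^{12})}$ by (10). In either case, the profit is at most $(1+o(1))e^{-N}e^{2\alpha(1-\mu)}$.

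Suppose instead that a cut of size $k$ exists. Remove only the vertex products on one side of it. Comparison with the term $N-K_0$ shows that $|Y-1|\le M^{-4}$ with probability $1-o(1)$. The profit is then $(1+o(1))e^{-N}e^{2\alpha(1+\mu)}$.

The ratio of these profits tends to $e^{-4\alpha\mu(\beta)}$, which is below $\rho(\alpha)+\varepsilon$ for $\beta$ close to $\alpha$. Whenever the cut exists, an algorithm with ratio $\rho(\alpha)+\varepsilon$ must therefore return $s$ with $Q(s)>k-1$. As $Q$ is convex, rounding one coordinate at a time produces a cut of size at least $k$. $\square$

## Appendix G Proof of Theorem 3(b)

**The integer program.** Let $\ell(S,g,i)$ be the log-odds of buying $i$ when $S$ is offered and $h$ is replaced by $g$. Let $g^j$ be obtained from $g$ by adding $a_{il}$ to each coordinate $l<j$. Then
$$\ell(S,g,i)=g_i+\sum_{j\in S\setminus\{i\}}\int_0^{a_{ij}}\sigma\big(\ell(S\setminus\{i\},g^j,j)+y\big)\,dy.$$
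Indeed, the exponential of the $j$th integral is $\mathbb E[e^{a_{ij}X_j}]$ under $(S\setminus\{i\},g^j)$. This is a ratio of consecutive partition functions, and the product telescopes.

Run $D$ levels of this recursion on intervals, starting from $[-\infty,\infty]$, with $D$ as in Appendix F. By (2), this takes time $n^{O(D)}$ and encloses $\ell(S,h,i)$ in an interval of length at most $4x_D$. The lower endpoints give an efficiently computable function $\hat R$ with $e^{-4x_D}R\le\hat R\le R$. Encode its circuit by 0–1 linear constraints and maximize it.

**Hardness.** Take $\Delta$ large and $\beta=\alpha/\Delta$, so that $(\Delta-1)\tanh\beta>1$. Besides the FKG and Hoeffding inequalities, we use three facts.

**(G1)** There are constants $0<\lambda_0<\lambda_1<1$ with the following property. Let $Q_y$ be the product Bernoulli law with mean $\lambda_y$. Given $T$ and $\gamma$, a randomized algorithm constructs in time $\mathrm{poly}(T,1/\gamma)$ a graph of maximum degree $\Delta$ with $T$ *terminals* of degree at most $\Delta-1$. Give each edge the utility $\beta(2x_i-1)(2x_j-1)$. With probability at least $3/4$, the law of the terminals is then pointwise within a factor $1\pm\gamma$ of $(Q_0+Q_1)/2$. This is Lemma 9 of Cai et al. (2016) for the zero-field antiferromagnet, after flipping one side of their bipartite graph and keeping the terminals on the other side.

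**(G2)** Every downward-closed event $\mathcal D$ satisfies $Q_1(\mathcal D)\le Q_0(\mathcal D)^\chi$, where $\chi=\log(1-\lambda_1)/\log(1-\lambda_0)>1$. This is Theorem 2.38 of Grimmett (1999), applied to the complemented variables.

**(G3)** Lowering $h_i$ cannot increase $\mathrm{OPT}$. Indeed, $R(S)$ is a ratio of affine functions of $e^{h_i}$, so its new value lies between the old $R(S)$ and $R(S\setminus\{i\})$.

*Step 1: a quadratic function.* Let $\Phi(z,z')$ be a 3-CNF formula with $k$ clauses, where $z$ has $p$ variables. Deciding whether some $z$ makes $\Phi(z,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete (Stockmeyer, 1976).

Introduce a binary variable $w_\ell$ for each of the $2p$ literals of $z$, a variable $y_g$ for each literal occurrence $g$ in $\Phi$, and a variable $y_0$. Let $E$ contain the pairs of occurrences that share a clause or are complementary literals of $z'$. Put $c_g(w)=w_\ell$ if $g$ is an occurrence of a literal $\ell$ of $z$, and $c_g(w)=1$ otherwise. Define
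$$F(w,y)=\sum_gc_g(w)y_g-\sum_{gg'\in E}y_gy_{g'}.$$
The maximum over $y$ is attained on an independent set of $E$. So if $w$ encodes $z$, this maximum is $k$ when $\Phi(z,\cdot)$ is satisfiable and at most $k-1$ otherwise. With $M=3k+|E|+1$, let
$$f=F(w,y)-2M\sum_{j=1}^pw_{z_j}w_{\neg z_j}+y_0\,\Gamma,$$
$$\Gamma=k-\tfrac12-F(w,\mathbf 1)+M\sum_g(y_g-1)+M\Big(\sum_\ell w_\ell-p\Big).$$

A *degraded version* of $f$ declares some variables other than $y_0$ dead. Each occurrence of a dead variable in a monomial is replaced by a nonpositive constant, which may differ between occurrences. This will model the deletion of products.

**Lemma 3.** *(i) If $\Phi(z,\cdot)$ is satisfiable for every $z$, then the maximum of any degraded version over $y_0=1$ is at least $\frac12$ below its maximum over $y_0=0$.*

*(ii) If $\Phi(z,\cdot)$ is unsatisfiable, then the maximum of $f-2M\sum_{\ell\text{ false under }z}w_\ell$ over $y_0=1$ is at least $\frac12$ above its maximum over $y_0=0$.*

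*Proof.* (i) Take a maximizer with $y_0=1$, and let $(w,y)$ denote it with the dead variables set to zero. All variables have positive coefficients in $\Gamma$, so the degraded $\Gamma$ is at most $\Gamma(w,y)$. No complementary pair of the $w_\ell$ is jointly one, since switching one off gains $2M$ and loses at most $M$.

If $\sum_\ell w_\ell<p$ or some $y_g=0$, then $\Gamma\le k-\frac12+|E|-M\le-\frac12$, and we switch off $y_0$. Otherwise, $w$ encodes an assignment, and all $y_g$ are live and equal to one. Switch off $y_0$ and move to $y^*$ with $F(w,y^*)=k$. The first change loses at most $k-\frac12-F(w,\mathbf 1)$. The second gains at least $k-F(w,\mathbf 1)$, because lowering $y_g$ cannot decrease a term with a dead $w_\ell$.

(ii) The maximum over $y_0=0$ is at most $k-1$. Taking $y_0=1$, $y=\mathbf 1$ and $w$ encoding $z$ gives $k-\frac12$. $\square$

*Step 2: the instance.* Let $\nu$ be the number of variables of $f$, which we may assume large. Give each variable a copy of the graph in (G1), with $\gamma=\nu^{-2}$. For each monomial of $f$ and each variable in it, reserve $t$ terminals of that variable's gadget, called a *port*. Include all linear monomials, even those with coefficient zero.

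For a terminal $i$, let $\xi_i=(x_i-\lambda_0)/(\lambda_1-\lambda_0)$, which has mean $y$ under $Q_y$. Form $H$ from $4\nu f$ as follows. Replace each linear monomial by the average of $\xi_i$ over its port. Replace each quadratic monomial by the average of $\xi_i\xi_j$ over a perfect matching between its two ports. Add $H$ to the utility.

The absolute values of the terms of $H$ sum to at most some $B=\mathrm{poly}(\nu)$, independent of $t$. Take $t$ to be a large fixed power of $B$. The new couplings are then smaller than $4\beta$ in absolute value.

Next, attach a tree of constant depth whose internal vertices have degree $\Delta$. Its leaves are further terminals of the gadget of $y_0$, and its edges have utility $\beta(2x_i-1)(2x_j-1)$. Subtract $(\operatorname{logit}\lambda_0+\operatorname{logit}\lambda_1)/2$ from $h$ at each leaf, and a large constant $\Lambda$ at the root. The root has margin one, and all other margins are zero. The instance has maximum degree $\Delta$ and $|a_{ij}|\le4\alpha/\Delta$.

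Let $\pi_y$ be the purchase probability of the root when the gadget is replaced by the law $Q_y$ on the leaves. Put $\varphi(x)=\operatorname{artanh}(\tanh\beta\tanh x)$. Summing out the tree level by level gives
$$\pi_0=\sigma(-\Lambda-2\Delta\varphi(x)),\qquad\pi_1=\sigma(-\Lambda+2\Delta\varphi(x)).$$
Here $x$ results from iterating $(\Delta-1)\varphi$ from $(\operatorname{logit}\lambda_1-\operatorname{logit}\lambda_0)/4>0$. As the depth grows, $x$ tends to the positive fixed point of this increasing concave map. As $\Delta\to\infty$, that fixed point tends to $\alpha\mu(\alpha)$. We can therefore fix the constants so that $\pi_0/\pi_1<\rho(\alpha)+\varepsilon/2$.

*Step 3: in case (i), every assortment earns at most $\pi_0+o(1)$.* Removing products from a gadget multiplies the law of its terminals by the conditional probability that the removed products are absent. By FKG, this factor is nonincreasing. It is thus a nonnegative combination of indicators of downward-closed events. The resulting law is a mixture, so it suffices to treat one such event $\mathcal D_g$ for each gadget $g$.

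By (G1), at the cost of a factor $1+o(1)$, we may generate the terminals of gadget $g$ from $Q_{Y_g}$, where $Y_g$ is a fair bit, and condition on $\mathcal D_g$. Call this product law $P$. The actual law is $P$ reweighted by $e^H$ and by the tree.

Condition on the bits, with $Y_0=0$, and on all terminals except the leaves. The tree then has the law defining $\pi_0$, conditioned on a downward-closed event. By FKG, the root is purchased with probability at most $\pi_0$. Summing out the tree changes weights by bounded factors. It therefore remains to prove
$$\mathbb E_P\big[e^H\mathbf 1_{Y_0=1}\big]=o(1)\,\mathbb E_P[e^H].\tag{11}$$

Call $g$ dead if $Q_0(\mathcal D_g)<e^{-\sqrt t}$, and live otherwise. Outside an event of $P$-probability $e^{-\Omega(\sqrt t)}$, the following hold.

- Every dead gadget has $Y_g=0$. This follows from (G2).
- Every port of a dead gadget has average $\xi$ at most $t^{-1/8}$. Given $Y_g=0$, its terminals are dominated by $Q_0$, so Hoeffding's inequality applies.
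- Every monomial with a live variable is within $t^{-1/8}$ of the value obtained by substituting $Y_g$ for live variables and port averages for dead ones. To see this, fix the terminals of the dead gadgets. Hoeffding's inequality bounds the failure probability by $e^{-\Omega(t^{3/4})}$ before conditioning. Conditioning on the at most two live events $\mathcal D_g$ involved multiplies it by at most $4e^{2\sqrt t}$.

Define $\tilde H$ by making these substitutions in $H$, with dead port averages truncated from above at zero. Leave monomials with only dead variables unchanged. Then $|\tilde H|\le B$, and $|H-\tilde H|\le1$ outside the exceptional event. Since $e^{2B-\Omega(\sqrt t)}=o(1)$, it suffices to prove (11) for $\tilde H$, with the gadget of $y_0$ live.

Fix the terminals of the dead gadgets. The live bits are independent, and (G2) gives $P(Y_g=1)\le\frac12$. Each is thus a mixture of a fair bit and the constant zero. In every component of the joint mixture, either $Y_0=0$ surely, or $\tilde H$ is $4\nu$ times a degraded version of $f$ plus a constant. By Lemma 3(i), the reweighted probability of $Y_0=1$ is at most $2^\nu e^{-2\nu}$. This proves (11).

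*Step 4: in case (ii), $\mathrm{OPT}\ge\pi_1-o(1)$.* The modification in Lemma 3(ii) only lowers some $h_i$, so by (G3) we may apply it. Offer every product. All gadgets are then live with fair bits, and the estimates of Step 3 show that $Y_0=1$ with probability $1-o(1)$. Given $Y_0=1$, the root is purchased with probability $\pi_1$.

An algorithm with ratio $\rho(\alpha)+\varepsilon$ would thus return assortments whose profits differ by a constant between the two cases. Each profit is a ratio of two partition functions, which can be estimated in randomized polynomial time with an NP oracle (Stockmeyer, 1983). Hence $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses. $\square$
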